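# Reconstructing an Entire Diffusion Tree from a Vanishing Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain letter spreads along a tree $T$ that nobody observes. Each signer posts a copy with probability $\delta$, and each posted copy shows its path to the root. Earlier work uses these paths to estimate the size of $T$. We ask when $T$ itself can be recovered, measuring error by the number of edge edits that separate the output from a copy of $T$.

We determine the optimal worst-case error up to a constant factor, for every $\delta\le 1/2$. Over all trees with at most $n$ nodes it is $\Theta(n/\log(2+\delta\log n))$, and a polynomial-time algorithm attains it. Thus all but $o(n)$ edges of an arbitrary tree can be recovered exactly when $\delta\log n\to\infty$. For trees of bounded degree the optimal error is $\Theta(n\min\{1,\log\delta^{-1}/\log n\})$. The general algorithm extends to unknown and unequal posting rates.

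## 1 Introduction

A petition forwarded from person to person traces out a tree, and the shape of this tree records how people passed the petition on. Usually only a small part of it can be observed. Liben-Nowell and Kleinberg [9] assembled the visible parts of large chain letters and found that almost every node had exactly one child. Golub and Jackson [5] argued that the way the data are selected could produce this pattern. Chierichetti, Kleinberg, and Liben-Nowell [2] then proved that sparse sampling produces it in *every* bounded-degree tree. They also showed how to estimate the number of nodes in the hidden tree.

These results leave the original question open. If the observed tree looks the same in this respect whatever the hidden tree is, can we still learn what the hidden tree looks like?

**The Model.** We use the *$\delta$-sampling* process of [2]. Each node of a rooted tree $T$ is *exposed* independently with probability $\delta$. We observe, up to isomorphism, the union $T_\delta$ of the paths from the root to the exposed nodes, with the exposed nodes indicated.

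Edges are directed from parent to child. For rooted forests $F$ and $F'$, let $\operatorname{dist}(F,F')$ be the least number of edge insertions and deletions that turn $F$ into a copy of $F'$. Isolated nodes may be added or removed at no cost. This is the usual distance in property testing [8, 12]. Define

$$R(n,\delta)=\inf_{\hat T}\ \sup_{|T|\le n}\ \frac1n\,\mathbb E\big[\operatorname{dist}(T,\hat T)\big],$$

where the estimator $\hat T$ is given the observation, $n$, and $\delta$. Let $R_k(n,\delta)$ be the same quantity for trees in which each node has at most $k$ children.

A reconstruction with error $\varepsilon n$ estimates, simultaneously and to within $O(\varepsilon n)$, every statistic that one edit changes by $O(1)$. Examples are the size, the true number of single-child nodes, and the number of nodes whose descendants form a given shape.

**Our Results: Arbitrary Trees.** Our main result (Theorems 3.5 and 4.3) is that, for all large $n$ and all $0<\delta\le1/2$,

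$$R(n,\delta)=\Theta\!\left(\frac1{\ln(2+\delta\ln n)}\right),$$

with absolute constants. No degree bound or generative model is assumed. Error $\varepsilon n$ therefore takes $e^{\Theta(1/\varepsilon)}\,n/\ln n$ public copies, which for fixed $\varepsilon$ is a vanishing fraction of the signers.

The algorithm uses only the last edge of each exposed path. The lower bound applies to estimators that see the full paths.

**Our Results: Bounded Degrees and Unknown Rates.** For each fixed $k\ge2$ we show (Theorem 5.1) that

$$R_k(n,\delta)=\Theta_k\!\left(\min\left\{1,\frac{\ln\delta^{-1}}{\ln n}\right\}\right).$$

Bounded-degree trees can thus be reconstructed exactly when $\delta=n^{-o(1)}$. Their size, by contrast, can be estimated when $\delta$ is about $n^{-1/2}$ [2]. In Section 6 we allow each node its own posting rate, and we remove the need to know $n$ and $\delta$ for any tree with at least $\ln^3n$ internal nodes.

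**Earlier Work.** Previous methods for inferring the shape of a sampled cascade fit a model, such as a regular tree [14] or a branching process [11]. Worst-case bounds under graph sampling are known for individual statistics, such as the number of components [7]. Tree trace reconstruction [3] uses many independent noisy copies of a tree, whereas we have one. We know of no earlier guarantee for recovering an arbitrary tree from one sparse sample.

We build on several existing ideas. Newman and Sohler [12] showed that local statistics determine a bounded-degree forest up to few edits. Kusumoto and Yoshida [8] tested isomorphism of arbitrary forests by cutting them into small trees and high-degree nodes carrying small trees, and then placing the profiles of the latter on a grid. Section 3 follows this outline. Their algorithm can ask for the neighbors of any node, however, and we cannot ask for anything.

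To replace those queries we use polynomial approximation. It underlies the $n/\log n$ phenomenon in estimating unseen species [15, 16], and our use of it is akin to the approximate inverses of lossy population recovery [10]. Our lower bound starts from an analytic function of the kind used for the latter problem by Polyanskiy, Suresh, and Wu [13].

## 2 Exploring the Hidden Tree

We first show that a short exploration of the hidden tree can be carried out, in expectation, using only the sample. The plan is to give a signed weight to each possible answer to the question "who are the children of $u$?" The weights depend only on the exposed children of $u$. In expectation, nearly all the weight falls on the true answer, whatever the degree of $u$.

In this section and the next, $T$ may be any rooted forest and $0<\delta\le1$. An edge is *seen* if its lower endpoint is exposed, so edges are seen independently with probability $\delta$. We write $T_u$ for the subtree rooted at $u$, $\mathrm{Ch}(u)$ for the set of children of $u$, $d(u)$ for their number, and $S(u)$ for the set of exposed children.

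**Lemma 2.1.** *Let $r\ge1$ be an integer and $N=\lceil4r/\delta\rceil$. There is a function $g$ on the nonnegative integers such that $h(b)=\mathbb E[g(\mathrm{Bin}(b,\delta))]$ satisfies*

$$g(0)=h(0)=1,\qquad 0\le h(b)\le(4b)^{-r}\ \ (b\ge1),\qquad |g(y)|\le9^{Nr}\Big(1-\frac1{2N}\Big)^y .$$

*Proof.* Let $U$ be the Chebyshev polynomial defined by $U(\cos\phi)=\sin(N\phi)/\sin\phi$. Its square is even, so

$$Q(x)=\big(x\,U(\sqrt x)^2/N^2\big)^r=\sum_{i=r}^{Nr}c_ix^i$$

is a polynomial. We have $Q(1)=1$, and $0\le Q(x)\le\big(x/(N^2(1-x))\big)^r$ on $[0,1)$. The Chebyshev recurrence bounds the sum of the absolute coefficients of $U$ by $3^N$, so $\sum_i|c_i|\le9^{Nr}$.

Put $\alpha=\delta/(Nr)$ and

$$g(y)=\sum_ic_i\Big(1-\frac{1-e^{-\alpha i}}{\delta}\Big)^y .$$

For $r\le i\le Nr$ we have $(1-e^{-\alpha i})/\delta\in[1/(2N),1]$, which gives the bound on $g$. Since $\mathbb E[(1-t/\delta)^{\mathrm{Bin}(b,\delta)}]=(1-t)^b$, we get $h(b)=Q(e^{-\alpha b})$. For $b\ge1$ this is at most $(N^2\alpha b)^{-r}\le(4b)^{-r}$. ∎

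An *$r$-probe* is a procedure that starts at a node $v$, queries at most $r$ distinct nodes, and produces an output. Each queried node is $v$ or a node returned by an earlier query. The true answer to a query at $u$ is $\mathrm{Ch}(u)$ if $d(u)\le r$, and the symbol $\bot$ otherwise. A probe may read random labels on the nodes it meets, for instance to break ties. These labels are independent of the exposures, and we regard them as fixed.

For $A\subseteq\mathrm{Ch}(u)$ with $|A|\le r$, define

$$w_u(A)=\mathbf 1[A\subseteq S(u)]\ \delta^{-|A|}\,g\big(|S(u)|-|A|\big),\qquad w_u(\bot)=1-\sum_Aw_u(A).$$

A *transcript* $(u_1,A_1,\dots,u_t,A_t)$ is a complete run of the probe in which each answer $A_i$ is either $\bot$ or such a subset of $\mathrm{Ch}(u_i)$. The answers need not be true. The weight of the transcript is $\prod_iw_{u_i}(A_i)$.

Let $Z_v(o)$ be the total weight of the transcripts that start at $v$ and have output $o$. A transcript of nonzero weight follows only seen edges, so $Z_v$ is determined by the observation.

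**Theorem 2.2.** *Let $r$ be sufficiently large, and let $o_v$ be the output of an $r$-probe started at $v$ and given true answers. Then:*

1. $\sum_o\big|\mathbb E[Z_v(o)]-\mathbf 1[o=o_v]\big|\le2^{-r/2}$.
2. $\sum_o|Z_v(o)|\le B:=\exp(20r^3/\delta)$.
3. *$Z_v$ depends on the exposure of $z$ only if $v$ is one of the $r$ nearest proper ancestors of $z$.*

*Proof.* Write $d=d(u)$. Then $\mathbb E[w_u(A)]=h(d-|A|)$. For $b\ge1$ and $j\le r$ we have $\binom{b+j}{j}\le(2b)^r$. The proper subsets of $\mathrm{Ch}(u)$ therefore have total expected weight

$$\sum_{j\le r,\ j<d}\binom djh(d-j)\le(r+1)2^{-r}.$$

Hence, whether or not $d\le r$, the vector $\mathbb E[w_u]$ is within $\ell_1$-distance $\eta=2(r+1)2^{-r}$ of the point mass on the true answer.

Weights at distinct nodes are independent, so the expected weight of a transcript is $\prod_i\mathbb E[w_{u_i}(A_i)]$. We use induction on the number $j$ of queries remaining. The expected weights of the continuations have $\ell_1$-norm at most $(1+\eta)^j$. Their distance from the point mass on the true continuation is at most

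$$\big((1+\eta)^{j-1}-1\big)+\eta(1+\eta)^{j-1}=(1+\eta)^j-1.$$

For $j=r$ large this is at most $2^{-r/2}$, proving (1).

For (2), note that $\binom yj(1-\frac1{2N})^{y-j}\le(2N)^j$ and $1/\delta\le N$. Thus

$$\sum_A|w_u(A)|\le9^{Nr}(r+1)(2N/\delta)^r\le9^{Nr}(4N^2)^r\le36^{Nr}.$$

Including $\bot$, we get $\|w_u\|_1\le1+2\cdot36^{Nr}\le e^{4Nr}\le e^{20r^2/\delta}$. Multiplying over at most $r$ queries gives (2).

Finally, every queried node is fewer than $r$ levels below $v$, which gives (3). ∎

The transcripts need not be enumerated. We can run the probe once, choose each answer with probability $|w_u(A)|/\|w_u\|_1$, and multiply the factors $\operatorname{sign}(w_u(A))\|w_u\|_1$. Assigning this product to the resulting output gives an unbiased estimate of $Z_v$ that is bounded by $B$. Each step takes polynomial time, because the weight of $A\subseteq S(u)$ depends only on $|A|$.

## 3 Reconstruction

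The plan is to cut $T$ into pieces that probes can recognize, sort the pieces into a small number of classes, and estimate how many pieces each class contains. The main difficulty comes from nodes with too many children for a probe to list. Their degrees may lie anywhere up to $n$, and we cannot afford a separate error at each of the $\log n$ scales.

Let $\lambda=\delta\ln n$. We assume that $\lambda$ exceeds a large absolute constant, since otherwise a one-node output achieves the bound we want. Set

$$s=\Big\lfloor\frac{\ln\lambda}{100}\Big\rfloor,\qquad M=4^s,\qquad\gamma=M^{-2},\qquad K=M^{10},\qquad r=M^{12}.$$

Then $r^3\le\sqrt\lambda$, so $B=n^{20r^3/\lambda}\le n^{1/20}$. Both $r$ and $1/\delta$ are at most $\ln n$. A *type* is a rooted tree with at most $s$ nodes, up to isomorphism. The number $m$ of types is at most $\sum_{j\le s}4^{j-1}\le M/3$.

### 3.1 Pieces and classes

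*Mark* each node independently with probability $1/s$. Let $X(u)$ consist of $u$ and those descendants $z$ for which no node strictly between $u$ and $z$ is marked. Call $u$ *crowded* if $|X(u)|>s^2$.

Working upward from the leaves, let $P(u)$ be the tree formed by $u$ and the trees $P(z)$ of its uncut children $z$. Declare $u$ *cut* if it is marked, or crowded, or has $|P(u)|>s$. If $u$ is uncut then $P(u)$ is a type, which we call the type of $u$.

The *pieces* are the trees $P(v)$ for which $v$ is cut or is a root. They are the components that remain when the edges into cut nodes are deleted.

**Lemma 3.1.** *The expected number of cut nodes is at most $4n/s$. With at most $s^2$ queries, a probe started at $u$ can decide whether $u$ is cut, and find its type if it is not.*

*Proof.* At most $n/s$ nodes are marked in expectation. A node lies in $X(u)$, for its $j$th ancestor $u$, with probability $(1-1/s)^{j-1}$. Hence $\mathbb E\sum_u|X(u)|\le(s+1)n$, and at most $2n/s$ nodes are crowded in expectation. The trees $P(u)$ with more than $s$ nodes are disjoint, so there are at most $n/s$ of them.

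The probe explores $X(u)$. It stops and declares $u$ crowded if it receives $\bot$ or discovers more than $s^2$ nodes. Otherwise, every unmarked $z\in X(u)$ has $X(z)\subseteq X(u)$ and so is not crowded. The recursion defining $P(u)$ can then be evaluated inside $X(u)$. ∎

Call $v$ a *hub* if $d(v)\ge K$. Every hub is crowded, and hence cut. We define classes $c$ of two kinds, each with a *template* tree $H_c$.

*Small classes.* If a piece has at least one edge and its root is not a hub, then its class and its template are its own shape. There are at most $K^m$ possible shapes, each with at most $Ks$ nodes.

*Cells.* For a hub $v$, let $x_\tau(v)$ be the number of its uncut children of type $\tau$, and put

$$\xi(v)=\big(\ln d(v),\ (x_\tau(v)/d(v))_\tau\big)\in\mathbb R^{m+1}.$$

Partition $\mathbb R^{m+1}$ into half-open cubes of side $\gamma$, using a uniformly random shift. A *cell* is a cube containing some point $(\ln D,p)$ with $K-1\le D\le n$, $p\ge0$, and $\sum_\tau p_\tau\le1$. The class of $P(v)$ is the cell containing $\xi(v)$.

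If the cell $c$ has lower corner $(\ln D_c,p_c)$, its template is a root carrying $\lceil D_c\max(p_{c,\tau},0)\rceil$ copies of each type $\tau$. It has at most $1+s(D_c+m)$ nodes, so

$$|H_c|\le2sD\quad\text{whenever }D\ge\max(D_c,K-1).\tag{1}$$

The total number of classes is at most $K^m+(\gamma^{-1}\ln n+2)(\gamma^{-1}+2)^m\le n^{1/10}$. Let $a_c$ be the number of pieces in class $c$, and let $F^*$ be the forest with $a_c$ copies of each $H_c$.

**Lemma 3.2.** $\mathbb E[\operatorname{dist}(T,F^*)]\le6n/s$.

*Proof.* Deleting the edges into cut nodes costs at most $4n/s$ in expectation. A hub $v$ carries at least as many copies of each type as its template does, and at most $2\gamma d(v)$ more. Removing the excess costs at most $2\gamma ms\,d(v)\le2d(v)/s$ edges. Now sum over the hubs. ∎

### 3.2 Sketching the hubs

A probe cannot compute $\xi(v)$, so we replace it by a standard sketch based on order statistics [1]. Give the children of a hub $v$ independent uniform values in $[0,1]$, and let $\rho$ be the $K$th smallest value. Put $\hat D=(K-1)/\rho$. Among the $K$ children with the smallest values, let $\hat p_\tau$ be the fraction that are uncut and of type $\tau$. Write $\hat\xi(v)=(\ln\hat D,\hat p)$.

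For a cell $c$, define

$$\bar a_c=\sum_{\text{hubs }v}\Pr[\hat\xi(v)\in c],$$

where the probability is over these values only. For a small class, put $\bar a_c=a_c$.

**Lemma 3.3.** $\mathbb E\sum_c|H_c|\,|\bar a_c-a_c|\le6n/s$.

*Proof.* Fix the marks and a hub $v$ with $d$ children. The variable $\rho$ has the $\mathrm{Beta}(K,d-K+1)$ distribution, so

$$\mathbb E[\hat D]=d,\qquad\mathbb E[\hat D^2]=\frac{K-1}{K-2}\,d(d-1).$$

Thus $\mathbb E(\hat D/d-1)^2\le1/(K-2)$. Also $\mathbb E(\hat p_\tau-x_\tau(v)/d)^2\le1/K$ for each $\tau$.

The random grid separates two numbers at distance $t$ with probability $\min(1,t/\gamma)$. For the first coordinate we use $\min(1,|\ln x|/\gamma)\le2|x-1|/\gamma$. The event $\mathcal E$ that $\hat\xi(v)$ and $\xi(v)$ lie in different cubes therefore has probability at most

$$\frac{m+2}{\gamma\sqrt{K-2}}\le M^{-2}.$$

By (1) and Cauchy–Schwarz, the contribution of $v$ to the sum is at most

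$$\mathbb E\big[2s(d+\hat D)\mathbf 1_{\mathcal E}\big]\le6sd/M\le6d/s .$$

Summing over the hubs completes the proof. ∎

### 3.3 The algorithm

We use two probes. Both store their answers, so that no node is queried twice. By Lemma 3.1, each makes at most $1+Ks^2\le r$ queries.

The *piece probe* queries $v$. If the answer is a set of fewer than $K$ nodes, it outputs the shape of $P(v)$ and whether $v$ is cut. Otherwise it outputs "none."

An uncut node begins a piece only if it is a root. To account for this, let $\chi_v=1-\delta^{-1}\mathbf 1[\text{an edge into }v\text{ is seen}]$. This variable is independent of $Z_v$. Its mean is $1$ if $v$ is a root and $0$ otherwise. For a small class $c$, define

$$\hat a_c=\sum_v\big(Z_v(H_c,\text{cut})+\chi_v\,Z_v(H_c,\text{uncut})\big).\tag{2}$$

The *hub probe* queries $v$. If the answer is a set of exactly $K$ nodes, it outputs the vector of fractions of these nodes that are uncut and of each type. Otherwise it outputs "none." We run it on the random tree $T_v^\rho$, obtained from $T_v$ by retaining each child of $v$, with its descendants, independently with probability $\rho$.

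For a cell $c$, let $I_c$ be the set of $\rho\in(0,1]$ for which $\ln((K-1)/\rho)$ lies in the first side of $c$. Let $J_c\subseteq\mathbb R^m$ be the product of the other sides. Note that $\int_{I_c}d\rho/\rho\le\gamma$.

In the sketch, the density for a given $K$-set $A$ to receive the smallest values, with maximum $\rho$, is $K\rho^{K-1}(1-\rho)^{d(v)-K}$. This is $K/\rho$ times the probability that $T^\rho_v$ retains exactly $A$. Hence

$$\bar a_c=\sum_v\int_{I_c}\Pr\big[\text{the hub probe on }T_v^\rho\text{ outputs a point of }J_c\big]\,\frac{K\,d\rho}{\rho}.\tag{3}$$

Nodes that are not hubs contribute zero to this sum. Let $Z_v^\rho(J_c)$ be the total weight of the transcripts of the hub probe on $T_v^\rho$ with output in $J_c$. Define

$$\hat a_c=\sum_v\int_{I_c}\mathbb E_{\mathrm{ret}}\big[Z_v^\rho(J_c)\big]\,\frac{K\,d\rho}{\rho},\tag{4}$$

where $\mathbb E_{\mathrm{ret}}$ averages over the retained children only.

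A node with no exposed child gives all its weight to the answer $\emptyset$, so it contributes nothing to (2) or (4). Both estimates are therefore determined by the seen edges and the labels on their endpoints. The algorithm is as follows.

- Draw the marks and the grid, and compute $\hat a_c$ for every class $c$.
- Round $\hat a_c$ to the nearest nonnegative integer $\tilde a_c$.
- Return the forest $\hat F$ consisting of $\tilde a_c$ copies of each $H_c$.

**Lemma 3.4.** *For any fixed marks and grid, $\mathbb E\sum_c|H_c|\,|\hat a_c-\bar a_c|=O(n/s)$.*

*Proof.* We first bound the bias $\sum_c|H_c|\,|\mathbb E[\hat a_c]-\bar a_c|$. By Theorem 2.2(1), the small classes contribute at most $Ks\,2^{-r/2}n$.

For the cells, fix $v$ and $\rho$ and compare (3) with (4). If fewer than $K$ children are retained, every transcript outputs "none," so there is no error. At least $K$ children are retained with probability at most $\min(1,\rho^2d(v)^2)$, and in that case we apply Theorem 2.2(1).

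The cells with $\rho\in I_c$ have disjoint sets $J_c$, and by (1) they satisfy $|H_c|\le2sK/\rho$. So the cells contribute at most

$$\sum_v\int_0^\infty2^{-r/2}\min\big(1,\rho^2d(v)^2\big)\frac{2sK^2}{\rho^2}\,d\rho=4sK^2\,2^{-r/2}\sum_vd(v).$$

Since $r=M^{12}$, both contributions are $O(n/s)$.

Next we bound the fluctuations. Change the exposure of one node $z$. For a small class, Theorem 2.2(2) and (3) show that $|H_c|\hat a_c$ changes by at most $2Ks(r+1)B/\delta$.

For a cell, at most $r$ ancestors $v$ of $z$ are affected. Moreover, $Z_v^\rho$ changes only if the child of $v$ on the path to $z$ is retained, which has probability $\rho$. So $|H_c|\hat a_c$ changes by at most

$$r\int_{I_c}\frac{2sK}{\rho}\cdot2B\rho\cdot\frac{K\,d\rho}{\rho}\le4rsK^2B .$$

Both bounds are at most $n^{1/10}$. By the Efron–Stein inequality, each $|H_c|\hat a_c$ has standard deviation at most $n^{3/5}$. Summing over the classes gives at most $n^{7/10}=O(n/s)$. ∎

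**Theorem 3.5.** *Let $T$ be any rooted forest with at most $n$ nodes, and let $0<\delta\le1$. Given $n$, $\delta$, and the seen edges, a randomized algorithm using $\mathrm{poly}(n)$ arithmetic operations outputs a forest $\hat F$ with*

$$\mathbb E[\operatorname{dist}(T,\hat F)]=O\!\left(\frac{n}{\ln(2+\delta\ln n)}\right).$$

*If $T$ is a tree, the output can be made a tree at the cost of at most doubling the error.*

*Proof.* Since $a_c$ is a nonnegative integer, $|\tilde a_c-a_c|\le2|\hat a_c-a_c|$. Therefore

$$\operatorname{dist}(F^*,\hat F)\le2\sum_c|H_c|\,|\hat a_c-a_c|,$$

and Lemmas 3.2, 3.3, and 3.4 give expected error $O(n/s)$.

To evaluate (2) and (4), use the random runs described at the end of Section 2. For (4), also draw the retained children, and draw $\rho\in I_c$ with density proportional to $1/\rho$. This gives unbiased, polynomially bounded estimates of each $\hat a_c$. Averaging polynomially many of them adds $O(1)$ to the expected error.

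Finally, one edit creates at most one new component that contains an edge. So if $T$ is a tree, $\hat F$ has at most $1+\operatorname{dist}(T,\hat F)$ such components. Discard the isolated nodes and attach all the other components to the root of one of them. ∎

## 4 The Lower Bound

We now construct two distributions over trees whose samples are nearly identical, although the trees themselves are far apart. We first hide a bit in the number of leaves below a node. We then attach to each bit a short address, written as a subtree. Finally we place the bits of a codeword below a common parent. The code makes the hiding much stronger, and it forces many bits to differ between the two distributions.

For a distribution $\mu$ on the nonnegative integers, let $\mu^\delta$ be the law of $\mathrm{Bin}(Y,\delta)$ with $Y\sim\mu$.

**Lemma 4.1.** *There are distributions $\mu_0,\mu_1$ on the nonnegative integers, with disjoint supports and finite means, such that $d_{TV}(\mu_0^\delta,\mu_1^\delta)\le e^{-4/\delta}$ for all $0<\delta\le1/2$.*

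*Proof.* For $a>0$ and $|z|<1$, let

$$f_a(z)=(1-z)^4\exp\Big(-a\,\frac{1+z}{1-z}\Big)=\sum_jf_{a,j}z^j .$$

The exponential factor has modulus at most $1$. Differentiating shows that $|f_a'|\le32+8a$ and that $f_a''$ is bounded. Parseval's identity and Cauchy–Schwarz then give

$$\sum_jj|f_{a,j}|<\infty,\qquad\sum_j|f_{a,j}|\le1+\frac{\pi}{\sqrt6}(32+8a)\le43+11a .$$

The limits of $f_8$ at $1$ and $-1$ are $0$ and $16$. So the positive and negative parts of its coefficient sequence have the same mass $\sigma\ge8$. Let $\mu_0$ and $\mu_1$ be these parts divided by $\sigma$.

The generating function of $\mu_0^\delta-\mu_1^\delta$ is $f_8(1-\delta+\delta z)/\sigma$. Direct substitution gives

$$f_8(1-\delta+\delta z)=\delta^4e^{8-8/\delta}f_{8/\delta}(z).$$

For $\delta\le1/2$, the total variation distance is therefore at most $\delta^4(43+88/\delta)\,e^{8-8/\delta}/16\le e^{-4/\delta}$. ∎

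For $\beta\in\{0,1\}^\ell$ and $y\ge0$, the *gadget* $G(\beta,y)$ is built from a downward path $z_0,\dots,z_\ell$. For each $j<\ell$, the node $z_j$ receives an extra leaf if $\beta_j=1$. The node $z_\ell$ receives one fixed leaf and $y$ *variable* leaves. The gadget has height $\ell+1$, and its shape determines $\beta$ and $y$.

Suppose that $T_0$ contains disjoint gadgets as complete subtrees. Place $T_0$ and another tree $T_1$ on a common node set, so that their edge sets differ in exactly $\operatorname{dist}(T_0,T_1)$ edges. Call a gadget of $T_0$ *intact* if none of these edges has an endpoint in it. The following is immediate.

**Observation 4.2.** *At most $2\operatorname{dist}(T_0,T_1)$ gadgets are not intact. An intact gadget is also a complete subtree of $T_1$, with the same parent.*

**Theorem 4.3.** *There is an absolute constant $c>0$ such that $R(n,\delta)\ge c/\ln(2+\delta\ln n)$ for all large $n$ and all $0<\delta\le1/2$.*

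*Proof.* Let $L=10\lceil\delta\ln n\rceil$ and $\ell=\lceil\log_2L\rceil$.

*The code.* At most $2^{0.47L}$ vectors of $\mathbb F_2^L$ have weight at most $L/10$. A random subspace of dimension $L/2$ contains a given nonzero vector with probability at most $2^{-L/2}$. So there is a subspace $C$ of dimension $L/2$ such that every nonzero vector of $C^\perp$ has weight greater than $L/10$.

The balls of radius $L/10$ around the points of $C$ cover at most $2^{0.97L}$ points. Choose $u$ outside them, and put $C_0=C$ and $C_1=C+u$. Any word of $C_0$ differs from any word of $C_1$ in more than $L/10$ positions.

*The trees.* Fix distinct addresses $\beta^1,\dots,\beta^L\in\{0,1\}^\ell$. Under hypothesis $j\in\{0,1\}$, the root has $q$ children, called *centers*. Each center independently draws a uniform word $b\in C_j$ and then independent numbers $Y_i\sim\mu_{b_i}$. Its $L$ subtrees are the gadgets $G(\beta^i,Y_i)$.

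The means of $\mu_0$ and $\mu_1$ are absolute constants. We can therefore take $q=\Theta(n/(L\ell))$ so that the expected size is at most $n/10$. The size then exceeds $n$ with probability at most $1/10$.

*The samples are close.* The hypotheses differ only in the variable leaves. The observation depends on these only through the number exposed in each gadget. Put

$$\nu_0=(\mu_0^\delta+\mu_1^\delta)/2,\qquad\nu_1=(\mu_0^\delta-\mu_1^\delta)/2,$$

so that $\|\nu_0\|_1=1$ and $\|\nu_1\|_1\le e^{-4/\delta}$. Under hypothesis $j$, the $L$ counts below one center have law

$$\mathbb E_{b\in C_j}\bigotimes_{i=1}^L\big(\nu_0+(-1)^{b_i}\nu_1\big)=\sum_{w\in C^\perp}(-1)^{j\,w\cdot u}\bigotimes_{i=1}^L\nu_{w_i}.$$

The term $w=0$ does not depend on $j$. The two laws are thus at total variation distance at most

$$2^{L/2}e^{-2L/(5\delta)}\le e^{-L/(5\delta)}\le n^{-2}.$$

Summing over the centers, the laws of the two observations are at distance at most $1/n$.

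*The trees are far apart.* Let $T_0$ and $T_1$ be any outcomes of the two hypotheses. The only complete subtrees of height $\ell+1$ in $T_1$ are its gadgets. So if a center of $T_0$ has an intact gadget, it is also a center of $T_1$.

Since $\mu_0$ and $\mu_1$ have disjoint supports, the two words at this center agree at the address of every intact gadget. Hence each center has more than $L/10$ gadgets that are not intact. Observation 4.2 gives $\operatorname{dist}(T_0,T_1)\ge qL/20$.

An estimate with error below $qL/40$ therefore identifies the hypothesis. So under one of the hypotheses, any estimator has error at least $qL/40$ with probability at least $(1-1/n)/2$. With probability at least $1/3$ this happens for a tree with at most $n$ nodes. Some such tree then has expected error at least $qL/120=\Omega(n/\ell)$. Finally, $\ell=\Theta(\ln(2+\delta\ln n))$. ∎

Theorems 3.5 and 4.3 together prove the main result.

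## 5 Trees of Bounded Degree

With bounded degrees, probes can be simulated without bias. To obtain the optimal rate, we need a decomposition with $O(n/s)$ cuts whose pieces can be counted using only $O(s)$ queries per probe.

**Theorem 5.1.** *For each fixed $k\ge2$, all large $n$, and all $0<\delta\le1/2$,*

$$R_k(n,\delta)=\Theta_k\big(\min\{1,\ \ln\delta^{-1}/\ln n\}\big).$$

*Proof of the upper bound.* In Section 2, replace $g$ by $g(y)=(1-1/\delta)^y$, the classical unbiased choice in the style of Goodman [6]. Then $h(b)=0$ for $b\ge1$. For $r\ge k$ we have $w_u(\bot)=0$ and $\|w_u\|_1\le(2/\delta)^k$. So Theorem 2.2 holds with zero bias and with $B=(2/\delta)^{kr}$.

Put $s=\lfloor c_k\ln n/\ln\delta^{-1}\rfloor$, $W=ks+1$, and $r=4(k+1)W$. The claim is trivial if $s=0$. Otherwise a small enough $c_k>0$ ensures that $B\le n^{1/20}$ and $4^{2W}\le n^{1/20}$.

*The pieces.* Call $u$ *big* if $|T_u|>s$. The *bush* of a big node consists of the node and the subtrees of its children that are not big. It has at most $W$ nodes. The bushes partition $T$ unless $|T|\le s$. In that case all the counts defined below are zero, and ignoring $T$ costs at most $s=O(n/s)$ edits.

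A big node is *terminal* if its number of big children is not one. At most $n/s$ big nodes have no big child, so at most $2n/s$ are terminal. The big nodes split into downward *chains*, each ending at its only terminal node.

List the bushes chain by chain, from top to bottom within each chain, and number their nodes with consecutive integers. For $\theta\in\mathbb Z_W$, call a big node *hit* if its bush contains a number congruent to $\theta$. Cut above every hit node and above the top of every chain.

Each resulting piece is an interval of fewer than $2W$ integers. Let $a_H$ be the expected number of pieces of shape $H$ for uniform $\theta$. There are at most $n^{1/20}$ shapes, and $\sum_Ha_H\le n/W+2n/s\le3n/s$.

*Estimating the counts.* Charge a piece to its top node if that node is hit, and otherwise to the parent of that node, which is terminal. Only the piece containing the root can go uncharged. Let $f_v(H)\le k+1$ be the expected number of pieces of shape $H$ charged to $v$. Then $|\sum_vf_v(H)-a_H|\le1$.

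Because $\theta$ is uniform, $f_v$ does not depend on the position of $v$ in the numbering. It is zero unless $v$ is big. For big $v$, it is determined by the bushes along the chain from $v$ and, if $v$ is terminal, along the chain from each big child of $v$. Each chain need only be followed until it ends or its bushes total at least $2W$ nodes. They then total fewer than $3W$.

To test whether a node is big, query its subtree level by level for as long as at most $s$ nodes have been discovered. While we follow a chain, every queried node lies either in one of the examined bushes or in the subtree of a big child $y$ of the last examined chain node. In the second case it is also queried by the test at $y$, since a test started higher reaches no deeper into $T_y$. Each chain thus costs at most $3W+ks\le4W$ queries, and an $r$-probe can output $f_v$.

The estimate $\hat a_H=\sum_v\sum_ff(H)Z_v(f)$ has mean $\sum_vf_v(H)$, and nodes with no exposed child contribute zero to it. One exposure changes it by at most $2r(k+1)B$. The Efron–Stein inequality gives

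$$\mathbb E\sum_H|H|\,|\hat a_H-a_H|=O(n^{0.9}).$$

*Realizing the counts.* The numbers $a_H$ are averages, so we must compare them with a single family of disjoint pieces. Split the numbered nodes into blocks of length $\lceil\sqrt n\rceil$. For each block draw an independent $\theta$, and keep the pieces for that $\theta$ that lie entirely inside the block. The kept pieces are disjoint. Let $b_H$ count those of shape $H$.

At most one piece crosses each block boundary, so $\sum_H|H|\,|a_H-\mathbb E[b_H]|\le2W\sqrt n$. Independence gives $\operatorname{Var}(b_H)=O(n^{3/2})$. Some outcome therefore has $\sum_H|H|\,|b_H-a_H|=O(n^{0.9})$.

The pieces of this outcome contain all but $3n/s+O(n^{0.9})$ edges of $T$. Rounding the $\hat a_H$ and joining the components as in Theorem 3.5 gives expected error $O(n/s)$. ∎

*Proof of the lower bound.* We use a parity construction, in the spirit of the subgraph-matching arguments of [7]. Let $\ell=\lceil2\ln n/\ln\delta^{-1}\rceil$ and $q=\lfloor n/(2\ell+3)\rfloor$. Take a downward path of $q$ nodes, and attach an independent gadget $G(\beta,0)$ to each. Under hypothesis $j$, the address $\beta$ is uniform among the strings of parity $j$. The tree has at most $n$ nodes, each with at most two children.

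For one gadget, record which of the $\ell$ optional leaves are both present and exposed. Let $\nu_0$ and $\nu_1$ be half the sum and half the difference of the laws $\mathrm{Bernoulli}(0)$ and $\mathrm{Bernoulli}(\delta)$. The record has law $\nu_0^{\otimes\ell}+(-1)^j\nu_1^{\otimes\ell}$, and $\|\nu_1\|_1=\delta$. So the two observations are at total variation distance at most $q\delta^\ell\le1/n$.

No gadget can be intact, since the parities differ. Observation 4.2 gives $\operatorname{dist}(T_0,T_1)\ge q/2$. As in Theorem 4.3, every estimator has expected error $\Omega(q)$ on some tree. ∎

## 6 Unknown and Unequal Rates

Theorem 3.5 holds for forests, and this makes it tolerant of errors in $\delta$. A node that posts less often than expected behaves like a node whose incoming edge is sometimes missing.

**Corollary 6.1.** *Let $T$ be a tree with at most $n$ nodes, and suppose each node $v$ is exposed independently with an unknown probability $\delta_v\le\delta$. The algorithm of Theorem 3.5, run with $n$ and $\delta$, has expected error*

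$$O\Big(\frac n{\ln(2+\delta\ln n)}+\sum_v\Big(1-\frac{\delta_v}\delta\Big)\Big).$$

*Proof.* Form a forest $T'$ by deleting the edge into each $v$ independently with probability $1-\delta_v/\delta$. The seen edges of $T$ are distributed as the seen edges of $T'$ under $\delta$-sampling. Apply Theorem 3.5 to $T'$ and use the triangle inequality. ∎

A rough estimate of $\delta$ is therefore enough, and the estimator of [2] supplies one. Some hypothesis is needed, since a sampled star does not determine $n$ and $\delta$ separately [2].

**Theorem 6.2.** *There is an algorithm that receives only the observation and has the following guarantee. Suppose that $T$ has $n$ nodes, at least $\ln^3n$ of them internal, that $\delta\le1/2$, and that $\lambda=\delta\ln n$ exceeds an absolute constant. Then with probability at least $0.9$ the error is $O(n/\ln\lambda)$.*

*Proof.* Let $\hat\delta$ be the fraction of the internal nodes of $T_\delta$ that are exposed. Let $\hat n$ be the total number of exposed nodes divided by $\hat\delta$.

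Each internal node of $T$ is internal in $T_\delta$ if a designated child of it is exposed. So with probability at least $0.99$, the tree $T_\delta$ has at least $\frac12\delta\ln^3n$ internal nodes.

Conditioning on the node set of $T_\delta$ says only that its leaves are exposed and that no outside node is. Its internal nodes remain exposed independently with probability $\delta$. Hence $\hat\delta/\delta$ has conditional mean $1$ and variance at most $2/(\lambda^2\ln n)$. Applying Chebyshev's inequality to $\hat\delta$ and to the number of exposed nodes, with total probability at least $0.95$ we have

$$|\hat\delta/\delta-1|\le1/\ln\ln(8n)\qquad\text{and}\qquad n/2\le\hat n\le2n .$$

Let $n'$ be the least power of two that is at least $2\hat n$, and put $\varepsilon=1/\ln\ln n'$. Let $\delta'$ be the least integer power of $1+\varepsilon$ that is at least $(1+2\varepsilon)\hat\delta$. Run the algorithm of Theorem 3.5 with $n'$ and $\delta'$. If $\hat n$ or $\delta'$ is undefined, or $\delta'>1$, return a single node.

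On the event above, $n\le n'<8n$ and $\delta\le\delta'\le(1+\varepsilon)^4\delta\le1$. So $(n',\delta')$ belongs to a fixed set of at most $15$ pairs. For each fixed pair, Corollary 6.1 bounds the expected error by $O(n/\ln\lambda+\varepsilon n)=O(n/\ln\lambda)$. Markov's inequality, applied to the sum of these errors, completes the proof. ∎

## 7 The Iraq-War Petition

For the petition studied in [9], the estimates of [2] are $\delta\approx0.00359$ and $n\approx173{,}000$. These give $\delta\ln n\approx0.04$, far outside the range in which our algorithm has a useful guarantee. A small example shows that the obstacle is real at these parameters.

Take a path of $q=43{,}250$ nodes. Give each path node one extra child, and give that child $Y$ leaves, independently. Here $Y$ is $\mathrm{Bin}(4,1/2)$, conditioned to be even under one hypothesis and odd under the other.

In both cases the expected size is $173{,}000$, and no node has more than four children. Under the first hypothesis exactly one node has a single child. Under the second, about an eighth of the nodes do.

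The generating functions of $Y$ differ by $(1-z)^4/8$, and sampling multiplies this difference by $\delta^4$. The two observations are therefore at total variation distance at most $q\delta^4<10^{-5}$. These trees are not fitted to the petition data. They show that at this size and sampling rate, no method can accurately recover the true single-child fraction of every bounded-degree tree.

## 8 Conclusion

Sparse sampling erases the visible local structure of a diffusion tree, but that structure can still be recovered. We have determined how accurately, both for arbitrary trees and for trees of bounded degree.

Two limitations remain. First, our constants are large, so the algorithm settles what is possible asymptotically and is not yet a practical method. Second, edit distance does not control depth, since one edit can move a large subtree. Global quantities such as typical depth and pairwise distance [4] are visible directly for the exposed nodes, but our output need not reproduce them. It would be interesting to determine how precisely the recovered pieces can be placed within the observed tree, and to find the optimal error when the degree bound grows with $n$.
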